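\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,pifont,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\true}{\mathit{true}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\start}{\mathrm{start}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\final}{\mathrm{final}}
\newcommand{\Tick}{\text{\ding{51}}}
\newcommand{\Cross}{\text{\ding{55}}}
\newcommand{\Force}{\textnormal{\textsc{Force}}}
\newcommand{\csim}{\mathrel{\overline{\sim}}}

\title{\bfseries A Short Correctness Proof for PCTL* Policy Synthesis Tableaux,
with a Corrected Forcing Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

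\begin{document}
\maketitle

\begin{abstract}
Baumgartner, Thi\'ebaux and Trevizan gave a tableau algorithm that synthesizes
stochastic policies, with a given finite memory structure, for Markov decision
processes under PCTL* specifications. Their main result asserts soundness,
completeness and termination. We show that soundness is false as stated, already for
a process with one state. We correct the last step of the algorithm, which forces
probabilities on cycles, and keep all inference rules. We then give a short,
self-contained proof that the corrected algorithm is sound, complete and terminating
for all of PCTL*. Soundness and completeness follow from a single uniqueness
statement, proved with a maximum principle. We also prove that termination and
completeness hold without the correction.
\end{abstract}

\section{Introduction}
A policy for a Markov decision process (MDP) tells an agent how to choose among
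actions with random outcomes. The synthesis problem asks for a policy under which a
given temporal formula holds. For the logic PCTL* and unrestricted policies it is
undecidable~\cite{BBFK}. Baumgartner, Thi\'ebaux and Trevizan~\cite{BTT} therefore fix
a finite memory structure and search only for the action probabilities. Their algorithm
unfolds the formula along the MDP into a tableau and reads off a system of polynomial
constraints. Their main result says that this process terminates and that the solutions
describe exactly the desired policies.

The difficulty lies in the cycles of the tableau. Each node has an equation that
expresses its probability in terms of its successors. The true probabilities solve
these equations, but on a cycle there may be other solutions. An operator called
$\Force$ is meant to exclude them, and it does not always do so. On a one-state MDP in
which $a$ is false, the algorithm accepts $\PP_{\ge 1}(\true \U \X a)$. Hence the
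soundness theorem \cite[Theorem~3.1]{BTT} cannot be proved as it stands.
Section~\ref{sec:example} gives the derivation.

We replace $\Force$ by another set of linear equations computed from the same tableau.
For the resulting algorithm we prove the statements of~\cite{BTT}, with no further
restriction on MDPs, formulas or policies. The two statements that are true of the
original algorithm, termination and completeness, are proved for it as well.

The idea is to consider the \emph{minimal} sets of nodes inside which a random run can
be followed forever with positive probability. By minimality, a path that stays in such
a set almost surely visits all of it again and again. It thus fulfils every eventuality
that can be fulfilled there, and this yields a valid normalizing equation. A maximum
principle then does two jobs. It shows that there are enough minimal sets, and that
their equations leave only one solution.

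\subsection*{Related Work}
The calculus is that of~\cite{BTT}. The proofs there are two separate inductions, given
as sketches. For cycles they adapt the correctness proof of Reynolds' LTL
tableau~\cite{Reynolds} by splicing runs. Our proof for the corrected algorithm uses
Reynolds' loop conditions only for termination. Lemma~\ref{lem:traces}(c) is the usual
truth lemma for temporal tableaux~\cite{Wolper,Reynolds}.

The closest work on the probabilistic side is by Baier, Kiefer, Klein, M\"uller and
Worrell~\cite{BKKMW}, on Markov chains and unambiguous automata; see also~\cite{KW}.
Cuts, the equations they provide, and the absorption argument in Lemma~\ref{lem:cuts}
come from that paper. It defines recurrent components by their spectral radius and uses
Perron--Frobenius theory to derive a minimality property, the existence of cuts, and
uniqueness. Our simplification is to take minimality as the definition, after which no
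spectral theory is needed. Unlike them, we do not aim at a polynomial running time.
Related analyses of components are due to Courcoubetis and Yannakakis~\cite{CY}, and,
for automata whose states have disjoint languages, to Couvreur, Saheb and
Sutre~\cite{CSS} and Li et al.~\cite{Li}. Tableau nodes need not have disjoint
languages. Lemma~\ref{lem:max} is the classical maximum principle combined with Doob's
device of dividing by a positive harmonic function. We assume no result about tableaux
or automata.

\section{Preliminaries}
An \emph{MDP} $\calM=(S,s_\init,A,P,L)$ has a finite state set $S$, an initial state,
finite nonempty sets $A(s)$ of enabled actions, distributions $P(\cdot\mid s,\alpha)$
on $S$ for $\alpha\in A(s)$, and sets $L(s)$ of true atomic propositions. A
\emph{finite-memory policy} $\pi=(M,\start,\Delta,\act)$ has a finite set $M$ of modes,
maps $\start\colon S\to M$ and $\Delta\colon M\times S\to M$, and a distribution
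$\act(q,\cdot)$ on $A(s)$ for each \emph{policy state} $q=\langle m,s\rangle$. It
induces a Markov chain on $M\times S$ with initial state
$q_\init=\langle\start(s_\init),s_\init\rangle$ and transition probabilities
\[
P_\pi\bigl(q,\langle\Delta(m,s),t\rangle\bigr)
 =\sum_{\alpha\in A(s)}\act(q,\alpha)\,P(t\mid s,\alpha).
\]
A \emph{run} $r=q_1q_2\cdots$ is an infinite path of this chain, $r[n]$ is its suffix
$q_nq_{n+1}\cdots$, and $\Pr_q$ is the measure on runs from $q$. A \emph{BSCC} of a
finite graph is a strongly connected component, possibly a single node, that no edge
leaves. We use K\"onig's lemma, the Markov property, and the fact that a finite Markov
chain almost surely enters a BSCC and visits each of its states infinitely
often~\cite{BK}.

State formulas $\phi$ and path formulas $\psi$ of PCTL* are given by
\[
\phi::=\true\mid a\mid\phi\wedge\phi\mid\neg\phi\mid\PP_{\sim z}\psi,
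\qquad
\psi::=\phi\mid\psi\wedge\psi\mid\neg\psi\mid\X\psi\mid\psi\U\psi,
\]
with ${\sim}\in\{<,\le,>,\ge\}$ and $z\in[0,1]$. A run satisfies a state formula if its
first state does. It satisfies $\X\psi$ if $r[2]\models\psi$, and $\psi_1\U\psi_2$ if
there is an $n$ with $r[n]\models\psi_2$ and $r[k]\models\psi_1$ for all $k<n$. We have
$q\models\PP_{\sim z}\psi$ if $\Pr_q\{r\mid r\models\psi\}\sim z$, and we write
$\calM,\pi\models\phi$ for $q_\init\models\phi$. Formulas without $\PP$, $\X$ and $\U$
are \emph{classical}. The complement of the relation $\sim$ is $\csim$ and its converse
is $[\sim]$.

The \emph{synthesis problem} is to find $\act$ with $\calM,\pi\models\phi$, given
$\calM$, $(M,\start,\Delta)$ and $\phi$. A \emph{program} is a finite set of polynomial
equations (written $\doteq$) and inequalities in variables that range over $[0,1]$.

\section{Tableau Calculus}
Everything in this section up to Definition~\ref{def:core}, apart from the theorems,
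restates the algorithm of~\cite{BTT} in compact notation.

\subsection{Introduction and Overview}
A tableau is a tree. Each node $u$ carries a program $\Gamma$, inherited by its
children, and a \emph{pivot} $q_u:\Psi_u$ consisting of a policy state and a finite set
of path formulas. The variable $x_u$ stands for the probability that a run from $q_u$
satisfies all of $\Psi_u$. The variable $x_q^\alpha$ stands for $\act(q,\alpha)$.

The algorithm has three steps. Step one applies the rules below as long as possible.
Step two keeps one child at every \emph{don't-know} branching, which gives a tree $T$.
Step three returns all constraints in $T$ together with a set of \emph{forcing
constraints}. This set is $\Force(T)$ in the \emph{original} algorithm and
$\Force^*(T)$ in the \emph{corrected} one.

The main call starts from a root $u$ with pivot $q_\init:\{\phi\}$ and program
$\{x_u\doteq1\}$. Its output is called $\Gamma_\final$. The \emph{policy domain} of
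$\Gamma_\final$ consists of the $q$ for which some $x_q^\alpha$ occurs in it. A solution
$\sigma$ defines a policy $\pi(\sigma)$ by $\act_\sigma(q,\alpha)=\sigma(x_q^\alpha)$
on the policy domain, with arbitrary distributions elsewhere.

The following theorems hold for every MDP $\calM$, every finite memory structure
$(M,\start,\Delta)$ and every state formula $\phi$. They are proved in
Section~\ref{sec:proofs}.

\begin{theorem}[Termination]\label{th:term}
Every execution of the original or the corrected algorithm terminates.
\end{theorem}

\begin{theorem}[Soundness]\label{th:sound}
If $\Gamma_\final$ is an output of the corrected algorithm and $\sigma$ is any solution
of it, then $\calM,\pi(\sigma)\models\phi$.
\end{theorem}

\begin{theorem}[Completeness]\label{th:complete}
Let $\pi=(M,\start,\Delta,\act)$ and $\calM,\pi\models\phi$. Then the corrected
algorithm has an output $\Gamma_\final$ with a solution $\sigma$ such that
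$\act_\sigma=\act$ on the policy domain and $\calM,\pi(\sigma)\models\phi$. The same is
true of the original algorithm.
\end{theorem}

\subsection{Inference Rules}
Let $u$ be a leaf with program $\Gamma$ and pivot $q:\Psi$, where
$q=\langle m,s\rangle$. A \emph{decomposition} $\theta\Rightarrow\Phi_1\mid\Phi_2$
applies if $\theta\in\Psi$ and creates children with pivots
$q:(\Psi\setminus\{\theta\})\cup\Phi_i$. Both children are kept in step two. Likewise,
$\theta\Rightarrow\Phi$ creates one child. Earlier rules take precedence over later
ones, and otherwise the order of application is free.

\begin{enumerate}
\item \emph{Classical formulas.} For classical $\theta\in\Psi$, apply
$\theta\Rightarrow\emptyset$ if $L(s)\models\theta$, and close $u$ as a $\Cross$-node
otherwise. If $\Psi=\emptyset$, close $u$ as a $\Tick$-node.

\item \emph{Negation and conjunction.}
\begin{gather*}
\neg\neg\psi\Rightarrow\{\psi\},\qquad
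\neg\PP_{\sim z}\psi\Rightarrow\{\PP_{\csim z}\psi\},\qquad
\PP_{\sim z}\neg\psi\Rightarrow\{\PP_{[\sim]\,1-z}\psi\},\\
\psi_1\wedge\psi_2\Rightarrow\{\psi_1,\psi_2\},\qquad
\neg(\psi_1\wedge\psi_2)\Rightarrow\{\neg\psi_1\}\mid\{\psi_1,\neg\psi_2\}.
\end{gather*}

\item \emph{Simplification.} These are decompositions with one child. Replace
$\PP_{\ge0}\psi$ and $\PP_{\le1}\psi$ by $\true$, and $\PP_{>1}\psi$ and
$\PP_{<0}\psi$ by $\neg\true$. Replace $\PP_{\le y}\PP_{\sim z}\psi$ by
$\PP_{\ge1-y}\PP_{\csim z}\psi$, and $\PP_{<y}\PP_{\sim z}\psi$ by
$\PP_{>1-y}\PP_{\csim z}\psi$. If $\psi$ is a state formula and the bound is not one of
the four trivial ones, replace $\PP_{\sim z}\psi$ by $\psi$ for ${\sim}\in\{>,\ge\}$
and by $\neg\psi$ otherwise.

\item \emph{$\PP$-formulas.} Let $\theta=\PP_{\sim z}\psi\in\Psi$. If $\Gamma$ contains
the \emph{threshold constraint} $x_v\sim z$ for the root $v$ of some tree for
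$q:\{\psi\}$, apply $\theta\Rightarrow\emptyset$. If it contains $x_v\csim z$ for such
a root, close $u$ as a $\Cross$-node. If it contains neither, run all three steps on a
new root $v$ with pivot $q:\{\psi\}$ and empty program. Add the output to $\Gamma$ and
branch don't-know between adding $x_v\sim z$ and adding $x_v\csim z$, keeping the
pivot.

\item \emph{Temporal formulas.}
\begin{align*}
\psi_1\U\psi_2&\Rightarrow\{\psi_2\}\mid\{\psi_1,\neg\psi_2,\X(\psi_1\U\psi_2)\},\\
\neg(\psi_1\U\psi_2)&\Rightarrow\{\neg\psi_1,\neg\psi_2\}\mid
 \{\psi_1,\neg\psi_2,\X\neg(\psi_1\U\psi_2)\},\\
\neg\X\psi&\Rightarrow\{\X\neg\psi\}.
\end{align*}

\item \emph{Actions.} At this point $u$ is \emph{poised}: $\Psi$ is nonempty and all
its members begin with $\X$. For each $\alpha\in A(s)$ for which $\Gamma$ contains
neither $x_q^\alpha\doteq0$ nor $x_q^\alpha>0$, branch don't-know between these two
constraints. The second makes $\alpha$ \emph{prescribed}. Then add
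$\sum_{\alpha\text{ prescribed}}x_q^\alpha\doteq1$, unless it is present. These
inferences keep the pivot, and what they add are the \emph{action constraints}.

\item \emph{Loops.} If $u$ is blocked by $v$, as defined below, close it as a loop node
with a \emph{backlink} to $v$.

\item \emph{Transition.} Otherwise $u$ becomes an \emph{$\X$-node}. For each $t$ with
$P(t\mid s,\alpha)>0$ for some prescribed $\alpha$, it gets a child $u_t$ with pivot
$\langle\Delta(m,s),t\rangle:\{\psi\mid\X\psi\in\Psi\}$.
\end{enumerate}

We view $T$ as a graph whose edges are the tree edges and the backlinks. The $\Tick$-
and $\Cross$-nodes are \emph{terminal}. The rules also record one \emph{node equation}
for each node $u$ of $T$. It is $x_u\doteq1$ at a $\Tick$-node, $x_u\doteq0$ at a
$\Cross$-node, and
\[
x_u\doteq\sum_{\alpha\text{ prescribed}}x_q^\alpha\sum_tP(t\mid s,\alpha)\,x_{u_t}
\]
at an $\X$-node. At every other node, $x_u$ is equated with the sum of the variables of
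its successors.

\subsection*{Blocking}
Write $v<w$ if $v$ is a proper ancestor of $w$, and $(v,w]$ for the set of nodes $y$
with $v<y\le w$. A formula \emph{appears} in a set of nodes if it belongs to $\Psi_y$
for some member $y$. Let $w$ be a poised leaf, and let $v,v_1,v_2$ range over
$\X$-nodes above $w$ with the same pivot as $w$.\footnote{The requirement that these be
$\X$-nodes is tacit in~\cite{BTT}, whose worked example follows it. Without it, a node
$q:\{\X a\}$ would be blocked by the copy of itself that the action rules leave behind.}
\begin{itemize}
\item $w$ is \emph{yes-blocked} by $v$ if $\psi_2$ appears in $(v,w]$ for every
$\X(\psi_1\U\psi_2)\in\Psi_w$.
\item $w$ is \emph{no-blocked} by $v_1$ if there is a $v_2>v_1$ such that, for every
$\X(\psi_1\U\psi_2)\in\Psi_w$, if $\psi_2$ appears in $(v_2,w]$ then it appears in
$(v_1,v_2]$.
\end{itemize}
The loop node is a \emph{Yes-Loop} if the first case applies and a \emph{No-Loop}
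otherwise.

\subsection{Forcing Probabilities}\label{sec:force}
A node is a \emph{0-deadend} if its subtree has no $\X$-node and only $\Cross$-nodes as
leaves. A poised node $u$ is a \emph{BSCC root} if its subtree contains no
$\Tick$-node, contains no 0-deadend that is the child of an $\X$-node, and becomes a
BSCC when all 0-deadends are deleted. For each BSCC root $u$, the original operator
$\Force(T)$ contains $x_u\doteq1$ if the subtree has a Yes-Loop, and $x_u\doteq0$
otherwise.

The corrected operator uses the subset construction.

\begin{definition}[Cuts and cores]\label{def:core}
Let $D$ be a set of nodes of $T$. A \emph{front} is a set of $\X$-nodes in $D$ with a
common policy state. For a front $K$, let $K\cdot q$ be the set of $\X$-nodes with
policy state $q$ that can be reached from $K$ by a nonempty path inside $D$ with no
$\X$-node strictly between its ends. The \emph{front graph} has an edge from $K$ to
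$K\cdot q$ whenever some member of $K$ has a child with policy state $q$. A \emph{cut}
of $D$ is a front that is reachable from a singleton front, in zero or more steps, and
from which $\emptyset$ is not reachable.

The set $D$ is a \emph{core} if
\begin{itemize}
\item[(i)] $D$ has a cut but no proper subset of $D$ has one, and
\item[(ii)] whenever $\psi_1\U\psi_2$ appears in $D$, so does $\psi_2$.
\end{itemize}
A node is \emph{dead} if it can reach neither a $\Tick$-node nor a core.
\end{definition}

We put
\[
\Force^*(T)=\{x_u\doteq0\mid u\text{ is dead}\}\ \cup\
\Bigl\{\sum_{v\in K}x_v\doteq1\Bigm| K\text{ is a cut of a core}\Bigr\}.
\]
This set is found by a finite search in $T$ that involves no numerical probabilities.

\section{Conclusions and Future Work}
The inference rules of~\cite{BTT} solve the synthesis problem for a given finite memory
structure once $\Force$ is replaced by $\Force^*$. The new constraints are linear and
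mention only nodes that the tableau has already built, so no additional part of the MDP
is explored.

We chose the definition of a core to keep the proof short, and a literal implementation
would enumerate sets of nodes. The cut algorithms of~\cite{BKKMW,KW} are the natural
starting point for an efficient one. We leave this, and the exact complexity of the
algorithm, open.

\section{Example}\label{sec:example}
\paragraph{The original algorithm is unsound.}
Take one state, in which $a$ is false, one action $\alpha$ and one mode. There is a
single policy state $q$ and a single run. Let $\psi=\true\U\X a$ and
$\phi=\PP_{\ge1}\psi$. The run does not satisfy $\psi$, so no policy satisfies $\phi$.

The main call starts a tree with root $n_1$ for $q:\{\psi\}$. Choose the alternative
$x_{n_1}\ge1$, after which the main tree ends in a $\Tick$-node. In the new tree always
choose $x_q^\alpha>0$. Omitting $q$ and the action inferences, this tree consists of
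the following pieces, for $i=1,2,3$:
\[
\begin{array}{l}
n_i:\{\psi\}\quad\text{has the children}\quad l_i:\{\X a\}\quad\text{and}\quad
 \{\true,\neg\X a,\X\psi\},\\[2pt]
l_i:\{\X a\}\xrightarrow{\ \X\ }\{a\}\ \ \Cross,\\[2pt]
\{\true,\neg\X a,\X\psi\}\longrightarrow\{\neg\X a,\X\psi\}\longrightarrow
 u_i:\{\X\neg a,\X\psi\},\\[2pt]
u_i\xrightarrow{\ \X\ }\{\neg a,\psi\}\longrightarrow n_{i+1}\qquad(i=1,2).
\end{array}
\]
The formula $\X a$ does not appear on the branch to $u_3$. So no node is yes-blocked,
and $u_3$ is no-blocked by $u_1$. The constraints of this tree amount to
\[
x_q^\alpha=1,\quad x_{l_i}=0,\quad x_{n_i}=x_{l_i}+x_{u_i},\quad
x_{u_1}=x_{n_2},\quad x_{u_2}=x_{n_3},\quad x_{u_3}=x_{u_1}.
\]
There is no BSCC root. The backlink of $u_3$ leaves its subtree, and below every other
poised node lies a node $\{a\}$, which is a 0-deadend and the child of an $\X$-node. (In
the terms of~\cite{BTT}, these other poised nodes are unambiguous.) Thus $\Force$ adds
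nothing, and setting all $x_{n_i}$ and $x_{u_i}$ to $1$ gives a solution of
$\Gamma_\final$. This refutes \cite[Theorem~3.1]{BTT}. The proof there treats cycles
only at BSCC roots, and so misses this one.

For the corrected algorithm, note that a set with a cut contains a cycle. In the only
cycle, $\psi$ appears and $\X a$ does not. Hence there is no core, every node of this
tree is dead, and $\Force^*$ sets $x_{n_1}\doteq0$.

\paragraph{Why sums are used.}
Take two states, with $a$ true in just one, and a single action that moves to either
state with probability $1/2$. The formula $\psi=\neg(\true\U(\X a\wedge\neg\X a))$ has
probability $1$. Its tree has no $\Tick$-node, so the node equations also admit the
zero solution. Every poised node carries $\{\X a,\X\psi\}$ or $\{\X\neg a,\X\psi\}$ and
has probability $1/2$. Forcing any poised node to $0$ or $1$ would therefore be wrong.
The equations of $\Force^*$ say here that certain pairs of them sum to $1$.

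\section{Proofs}\label{sec:proofs}
The \emph{size} of a formula is its number of symbols, with each $\PP_{\sim z}$
counting as two, plus $1/2$ if its outermost operator is $\PP_{<z}$ or $\PP_{\le z}$.
Every decomposition replaces a formula $\theta$ by smaller formulas and possibly one
formula $\X\theta'$ with $\theta'$ no larger than $\theta$. No rule increases the
nesting depth of $\PP$, so a recursive call has a root formula of smaller depth than
its caller.

\begin{proof}[Proof of Theorem~\ref{th:term}]
By induction on nesting depth we may assume that recursive calls terminate. Every
formula in a pivot is of the form $\theta$ or $\X\theta$ with $\theta$ no larger than
the root formula. Its atoms come from the root formula, and its thresholds are $z$ or
$1-z$ for thresholds $z$ there. So there are finitely many pivots.

Suppose that a branch is infinite. Formulas beginning with $\X$ are not decomposed, so
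only finitely many decompositions can take place without a transition. An inference
that keeps the pivot adds a constraint that prevents its repetition. The branch
therefore has infinitely many $\X$-nodes, and among them $v_1<v_2<\cdots$ with equal
pivots. The set of formulas appearing in $(v_1,v_j]$ grows with $j$, so it is the same
for $j$ and $j+1$ for some $j\ge2$. Then $v_{j+1}$ is no-blocked by $v_1$ and cannot be
an $\X$-node. By K\"onig's lemma the tableau is finite. Steps two and three are finite
computations on it.
\end{proof}

\subsection{The Equations of One Tree}
Let $T$ be a tree from step two. A policy $\pi$ \emph{fits} $T$ if
\begin{itemize}
\item at each $\X$-node $u$, the prescribed actions are exactly those with
$\act(q_u,\alpha)>0$, and
\item each $\PP$-formula that rule~4 removes at a node $u$ is true at $q_u$, and each
one for which it closes $u$ is false at $q_u$.
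\end{itemize}
Fix such $T$ and $\pi$. Let $E_u$ be the set of runs from $q_u$ that satisfy all of
$\Psi_u$, and let $p_u=\Pr_{q_u}(E_u)$. We will show that the constraints of $T$ force
$x_u=p_u$.

Let $u$ be nonterminal and $r$ a run from $q_u$. Put $r'=r[2]$ if $u$ is an $\X$-node
and $r'=r$ otherwise. Then
\begin{equation}\label{eq:local}
\bigl|\{v\mid v\text{ is a successor of }u\text{ and }r'\in E_v\}\bigr|=
\begin{cases}1&\text{if }r\in E_u,\\0&\text{otherwise.}\end{cases}
\end{equation}
Indeed, each decomposition is an equivalence on runs from $q_u$, and the two sides of a
binary one contain complementary formulas. An $\X$-node has exactly one child for each
successor of $q_u$ in the chain. All remaining edges keep the pivot.

Give an edge $u\to v$ the positive weight $B_{uv}=P_\pi(q_u,q_v)$ if $u$ is an
$\X$-node and $B_{uv}=1$ otherwise, and put $B_{uv}=0$ for non-edges. Taking
expectations in \eqref{eq:local} gives
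\begin{equation}\label{eq:harmonic}
p_u=\sum_vB_{uv}\,p_v\qquad\text{for nonterminal }u.
\end{equation}
At a $\Tick$-node $E_u$ contains all runs from $q_u$, and at a $\Cross$-node it is
empty. So $p$ solves the node equations when $x_q^\alpha=\act(q,\alpha)$. Call $u$
\emph{positive} if $p_u>0$. By \eqref{eq:harmonic}, a node that can reach a positive
node is positive.

A \emph{trace} of a run $r$ is a finite or infinite path $u_0u_1\cdots$ in $T$ such that
$r[n_i]$ starts in $q_{u_i}$ for all $i$. Here the \emph{position} $n_i$ is one plus
the number of $\X$-nodes among $u_0,\dots,u_{i-1}$. A trace has at most one $\X$-node
at each position. An infinite trace has exactly one, because every cycle uses a backlink
and so contains an $\X$-node. A trace is \emph{true} if $r[n_i]\in E_{u_i}$ for all
$i$. It is \emph{fulfilling} if $\psi_1\U\psi_2\in\Psi_{u_i}$ always implies
$\psi_2\in\Psi_{u_j}$ for some $j\ge i$.

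\begin{lemma}[Traces]\label{lem:traces}\leavevmode
\begin{itemize}
\item[(a)] A finite trace $u_0\cdots u_k$ of $r$ is true if $r[n_k]\in E_{u_k}$.
\item[(b)] The true traces from $u$ of a run $r\in E_u$ are the prefixes of a single
one, which is infinite or ends in a $\Tick$-node.
\item[(c)] An infinite trace is true if and only if it is fulfilling.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow by applying \eqref{eq:local} backwards and forwards.

For (c), say that $\theta$ \emph{occurs at} $n$ if $\theta\in\Psi_{u_i}$ for some $i$
with $n_i=n$. If $\X\psi$ occurs at $n$, then $\psi$ occurs at $n+1$. Any other formula
occurring at $n$ is decomposed before the $\X$-node at $n$.

Suppose that $\theta=\psi_1\U\psi_2\in\Psi_{u_i}$ is never fulfilled. From then on the
trace takes the right child whenever $\theta$ is decomposed. So $\neg\psi_2$ and
$\X\theta$ occur at every $n\ge n_i$, and the trace is not true.

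Conversely, let the trace be fulfilling. We show by induction on the size of $\theta$
that $r[n]\models\theta$ whenever $\theta$ occurs at $n$.
\begin{itemize}
\item If $\theta$ is $\X\psi$ or $\neg\X\psi$, then $\psi$ or $\neg\psi$, respectively,
occurs at $n+1$.
\item If $\theta=\psi_1\U\psi_2$, let $k\ge n$ be least such that $\psi_2$ occurs at
$k$. The right child is taken at $n,\dots,k-1$, so $\psi_1$ occurs at these positions.
\item If $\theta=\neg(\psi_1\U\psi_2)$, then either $\neg\psi_2$ occurs at all
positions from $n$ on, or there is a $k\ge n$ such that it occurs at $n,\dots,k$ and
$\neg\psi_1$ occurs at $k$.
\item Any other $\theta$ is replaced by a possibly empty set of smaller formulas that
together imply it on $r[n]$.
\end{itemize}
In each case the induction hypothesis gives $r[n]\models\theta$.
\end{proof}

For a set $D$ of nodes, let $f^D_u$ be the probability that a run from $q_u$ has an
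infinite trace from $u$ inside $D$. In particular $f^D_u=0$ for $u\notin D$.

\begin{lemma}[Cuts]\label{lem:cuts}
If $K$ is a cut of $D$, then every run from its policy state has an infinite trace
inside $D$ that starts in $K$. Moreover, $D$ has a cut if and only if $f^D_u>0$ for
some $u$.
\end{lemma}

\begin{proof}
Let $K$ be a nonempty front and $q_1q_2\cdots$ a run from its policy state. The front
$K\cdot q_2\cdots q_n$ consists of the $\X$-nodes that traces from $K$ inside $D$ reach
at position $n$. Until they become empty, these fronts follow edges of the front graph.
By K\"onig's lemma, there is an infinite trace if and only if they never become empty.
This proves the first claim. It also shows that if $\{u\}\cdot q_2\cdots q_n$ is a cut,
then every run beginning with $q_uq_2\cdots q_n$ has an infinite trace from $u$ inside
$D$. Hence $f^D_u>0$.

Suppose that there is no cut, and let $u\in D$ be an $\X$-node. Along a random run, the
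fronts $\{u\}\cdot q_2\cdots q_n$ form a finite Markov chain in which every reachable
state can reach the absorbing state $\emptyset$. So $f^D_u=0$. Since an infinite trace
meets an $\X$-node at position $1$, $f^D$ vanishes everywhere.
\end{proof}

A \emph{bottom} is a BSCC of the subgraph induced by the positive nodes.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $f$ be a real function on the nodes that vanishes wherever $p$ does and satisfies
$f_u\le\sum_vB_{uv}f_v$ at all nonterminal $u$. If every bottom has a node at which
$f\le0$, then $f\le0$ everywhere.
\end{lemma}

\begin{proof}
Otherwise the maximum $c$ of $f_u/p_u$ over the positive nodes is greater than $0$. If
a nonterminal $u$ attains it, then
\[
c\,p_u=f_u\le\sum_vB_{uv}f_v\le c\sum_vB_{uv}p_v=c\,p_u,
\]
so all positive successors of $u$ attain it as well. Hence it is attained on an entire
bottom, and $f>0$ there, a contradiction.
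\end{proof}

\begin{lemma}[Cores]\label{lem:cores}\leavevmode
\begin{itemize}
\item[(a)] If $K$ is a cut of a core $C$, then $\sum_{v\in K}p_v=1$, and all nodes of
$C$ are positive.
\item[(b)] Every bottom is a single $\Tick$-node or a core.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:cuts}, every run from the policy state of $K$ has an infinite
trace from $K$ inside $C$, and $f^D=0$ for all $D\subsetneq C$. By the Markov property,
almost surely no suffix of the run has an infinite trace inside such a $D$. So almost
surely the trace visits every node of $C$ infinitely often. It is then fulfilling by
Definition~\ref{def:core}(ii), and hence true. Thus $C$ is strongly connected, and the
sets $E_v$ with $v\in K$ cover almost all runs.

These sets are disjoint. Write $K=\{u\}\cdot q_2\cdots q_n$ and $q_1=q_u$, and let
$r\in E_v\cap E_{v'}$ with $v,v'\in K$. The run $q_1\cdots q_{n-1}r$ has traces from
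$u$ that end at position $n$ in $v$ and in $v'$. By Lemma~\ref{lem:traces}(a) and (b)
both are prefixes of one trace, so $v=v'$. The sum is therefore $1$. Some node of $K$
is positive, and every node of $C$ can reach it.

(b) Let $C$ be a bottom other than a $\Tick$-node, and let $u\in C$. Almost surely no
suffix of a run lies in a set $E_v$ with $p_v=0$. So for almost all $r\in E_u$, the
maximal true trace from $u$ visits only positive nodes. It stays in $C$, and by
Lemma~\ref{lem:traces} it is infinite and fulfilling. As $p_u>0$, we get $f^C_u>0$, so
$C$ has a cut. As $u$ was arbitrary, we also get condition~(ii).

Now let $D\subsetneq C$. The function $f^D$ vanishes outside $D$, hence wherever $p$
does and somewhere in every bottom. A union bound over the first edge of a trace gives
$f^D_u\le\sum_vB_{uv}f^D_v$. By Lemma~\ref{lem:max}, $f^D=0$, so $D$ has no cut.
\end{proof}

\begin{proposition}\label{prop:unique}
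Let $\pi$ fit $T$, and set $x_q^\alpha=\act(q,\alpha)$. Then $p$ is the unique solution
of the node equations of $T$ together with $\Force^*(T)$.
\end{proposition}

\begin{proof}
A positive node can reach a bottom, so it is not dead by Lemma~\ref{lem:cores}(b). A
node that is not dead can reach a positive node by Lemma~\ref{lem:cores}(a), so it is
positive. The dead nodes are thus exactly the zeros of $p$. With \eqref{eq:harmonic}
and Lemma~\ref{lem:cores}(a), this shows that $p$ is a solution.

Let $x$ be any solution and $f=x-p$. Then $f$ vanishes wherever $p$ does, and
$f_u=\sum_vB_{uv}f_v$ at nonterminal nodes. Each bottom is a $\Tick$-node, where $f=0$,
or a core, where $f$ sums to $0$ over a cut. Lemma~\ref{lem:max} applies to both $f$
and $-f$, so $f=0$.
\end{proof}

\subsection{Soundness and Completeness}
The \emph{trees of an execution} are the main tree from step two and, recursively, the
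trees that rule~4 calls from it. The program $\Gamma_\final$ consists of the initial
constraint and the action constraints, threshold constraints, node equations and
forcing constraints of these trees.

\begin{proof}[Proof of Theorem~\ref{th:sound}]
The action constraints make $\act_\sigma(q,\cdot)$ a distribution for each $q$ in the
policy domain. Its support is the set of actions prescribed at any $\X$-node with
policy state $q$. We show that $\pi(\sigma)$ fits every tree $T$ of the execution and
that $\sigma(x_u)=p_u$ on $T$, by induction on the nesting depth of the root formula.

Each decision of rule~4 in $T$ about a formula $\PP_{\sim z}\psi$ at $q$ rests on a
threshold constraint for the root $v$ of a tree for $q:\{\psi\}$. That tree has smaller
depth, so $\sigma(x_v)$ is the probability of $\psi$ at $q$. Since $\sigma$ satisfies
the constraint, the decision is correct. Hence $\pi(\sigma)$ fits $T$, and
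Proposition~\ref{prop:unique} gives $\sigma(x_u)=p_u$.

At the main root $u$ we obtain $p_u=\sigma(x_u)=1$. As $\phi$ is a state formula, this
means $q_\init\models\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complete} for the corrected algorithm]
In all calls, resolve every don't-know branching according to $\pi$. That is, choose
$x_q^\alpha>0$ exactly if $\act(q,\alpha)>0$, and $x_v\sim z$ exactly if
$q\models\PP_{\sim z}\psi$. Put $\sigma(x_q^\alpha)=\act(q,\alpha)$, and let
$\sigma(x_u)$ be the probability of the pivot of $u$ under $\pi$. Then $\sigma$
satisfies all action and threshold constraints, and so $\pi$ fits every tree. By
Proposition~\ref{prop:unique}, $\sigma$ satisfies all node equations and forcing
constraints. It satisfies the initial constraint because $\calM,\pi\models\phi$.
Finally, Theorem~\ref{th:sound} gives $\calM,\pi(\sigma)\models\phi$.
\end{proof}

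This completes the correctness proof for the corrected algorithm.

\subsection{Completeness of the Original Algorithm}
Nothing above depends on this subsection. No rule tests for a forcing constraint, so
the same choices give the same trees and the same policy domain in both algorithms. For
the last sentence of Theorem~\ref{th:complete}, it thus suffices that the solution
$\sigma$ just constructed also satisfies the original forcing constraints.

\begin{lemma}
If $\pi$ fits $T$, then $p$ satisfies $\Force(T)$.
\end{lemma}

\begin{proof}
Let $u$ be a BSCC root, and let $C$ be its subtree without the 0-deadends. The set $C$
is strongly connected. It contains all children of its $\X$-nodes and at least one
successor of each of its other nodes. So every finite trace of a run inside $C$ extends
to an infinite one inside $C$.

\emph{Case 1: some $w\in C$ is a Yes-Loop, with backlink to $v$.} An infinite trace
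that visits $v$ and all of $(v,w]$ infinitely often is fulfilling. Indeed, an
unfulfilled $\psi_1\U\psi_2$ would put $\X(\psi_1\U\psi_2)$ into $\Psi_v$, and then
$\psi_2$ appears in $(v,w]$. From each $y\in C$ there is such a path, and it is a trace
of some run. So $E_y\ne\emptyset$ by Lemma~\ref{lem:traces}(c).

Suppose that some $y\in C$, not an $\X$-node, has two successors in $C$. Repeating a
cycle through $y$ and its first successor gives a trace of a run $r$. Turning to the
second successor at the start of lap $j$, for $j=1,\dots,|C|+1$, gives $|C|+1$ infinite
traces of $r$ inside $C$. At a position $n$ beyond all these turns, two of them have
the same $\X$-node $y'$. Replace $r[n]$ by a run in $E_{y'}$. The two traces up to $y'$
become true, contradicting Lemma~\ref{lem:traces}(b).

So each run from $q_u$ has exactly one infinite trace from $u$ inside $C$. For a random
run this trace is an irreducible Markov chain on $C$, with transition probabilities
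$B$. Almost surely it visits all of $C$ infinitely often and is therefore true. Hence
$p_u=1$.

\emph{Case 2: there is no Yes-Loop in $C$.} We follow Reynolds' pruning
argument~\cite{Reynolds}. Each loop node $w\in C$ comes with a triple $v_1<v_2<w$ in
$C$. Redirect its backlink to $v_2$. Lemma~\ref{lem:traces} remains valid, as $v_2$ is
an $\X$-node with the same pivot. Suppose that $E_u\ne\emptyset$. Then there is an
infinite fulfilling trace in the subtree of $u$. The set $I$ of nodes that it visits
infinitely often is strongly connected. So it has a topmost node $h$, which is the
target of a backlink from $I$, and it contains all nodes between $h$ and any of its
members.

Among the triples with $w\in I$, choose one with $v_1$ of least depth. Since $h$ is the
middle node of such a triple, $v_1<h\le v_2$. The $\X$-node $v_2$ is not yes-blocked by
$v_1$. So there is a formula $\X(\psi_1\U\psi_2)\in\Psi_{v_1}=\Psi_{v_2}$ for which
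$\psi_2$ does not appear in $(v_1,v_2]$. As $v_2\in I$ and the trace is fulfilling,
$\psi_2\in\Psi_y$ for some $y\in I$. Take $y$ of least depth. Then $y\ne h$, so the
trace leaves the subtree of $y$ through a triple $v_1'<v_2'<w'$ with $w'\in I$ and
$h\le v_2'<y\le w'$.

The formula $\psi_2$ does not appear in $(v_1,h]$, nor, by the choice of $y$, in
$(h,v_2']$. So $\X(\psi_1\U\psi_2)$ is carried from $v_1$ to $v_2'$ and belongs to
$\Psi_{w'}$. Since $w'$ is no-blocked and $y\in(v_2',w']$, the formula $\psi_2$ appears
in $(v_1',v_2']$. By the choice of $v_1$, this set is contained in $(v_1,v_2']$, a
contradiction. Hence $p_u=0$.
\end{proof}

\end{document}
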